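# ON THE MINIMUM OF A FUNCTIONAL WITH POSITIVE SECOND DIFFERENTIAL

Claude

*Autonomous unpublished manuscript*

**Introduction.** This note gives a short proof of the main theorem of Nečas and Poracká ([1], Theorem 1), which was stated without proof by Vajnberg [2]. The theorem concerns a twice Gateaux differentiable functional $f$ on a reflexive real Banach space $E$ satisfying

$$D^2f(x,h,h)\ \ge\ \gamma(\|h\|)\,\|h\|\qquad (x,h\in E). \tag{1}$$

It is supposed there that $\gamma$ is continuous and non-negative, that $\frac1R\int_0^R\gamma(t)\,dt\to\infty$ as $R\to\infty$, and that $D^2f(tx,h,h)$ is continuous in $t\in[0,1]$. The conclusion is that $f$ attains its minimum, and that the extremal point is unique if $\gamma(t)>0$ for all $t>0$.

The simplification comes from observing that a single positive value $\gamma(r)$, $r>0$, is enough, because every line in $E$ has a direction vector of length $r$. Taylor's formula along this vector gives one inequality, from which the whole theorem follows by the classical midpoint argument. No weak topology and no integration are needed, and uniqueness holds without the additional condition. Under the same assumptions, this inequality also gives the strong convergence of minimizing sequences and the Lipschitz dependence of the minimum point on a bounded linear perturbation. Earlier work is discussed in the closing remark.

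**Terminology and notations.** Throughout, $E$ is a real Banach space with zero $\theta$ and dual $E^*$, and $f$ is a real functional on $E$. We call $f$ twice Gateaux differentiable if the limits

$$F(x)h=\lim_{t\to0}\frac{f(x+th)-f(x)}{t},\qquad D^2f(x,h,h)=\lim_{t\to0}\frac{F(x+th)h-F(x)h}{t}$$

exist for all $x,h\in E$ and, as in [1], the gradient $F(x)$ belongs to $E^*$ for each $x$. A sequence $\{x_n\}$ is minimizing if $f(x_n)\to\inf_E f$.

**Remark 1.** For such $f$, the function $\varphi(t)=f(x+th)$ has, by definition, the derivatives $\varphi'(t)=F(x+th)h$ and $\varphi''(t)=D^2f(x+th,h,h)$. Taylor's formula with Lagrange's remainder, which does not require continuity of $\varphi''$, gives for each $t>0$ a number $\tau\in(0,t)$ with

$$f(x+th)=f(x)+t\,F(x)h+\tfrac12t^2\,D^2f(x+\tau h,h,h). \tag{2}$$

**Definition.** We call $x$ critical if $F(x)=0$. Every point $x$ of local extremum is critical, since there $\varphi'(0)=0$ for each $h$.

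**Theorem 1.** *Let $f$ be twice Gateaux differentiable on a real Banach space $E$. Let (1) hold with a real function $\gamma$ on $[0,\infty)$ such that $\gamma(r)>0$ for at least one $r>0$. Then $f$ attains its minimum over $E$ at a point $x_0$ and has no other critical or extremal point. Every minimizing sequence converges in norm to $x_0$.*

**Proof.** Put $c=\gamma(r)/(2r)>0$. Given $x\neq y$, write $y=x+th$ with $\|h\|=r$ and $t=\|y-x\|/r$. By (1), the last term in (2) is at least $\frac12t^2\gamma(r)r=c\|y-x\|^2$. Hence

$$f(y)\ \ge\ f(x)+F(x)(y-x)+c\,\|y-x\|^2\qquad(x,y\in E). \tag{3}$$

Take $x=\theta$. Then $f(y)\ge f(\theta)-\|F(\theta)\|\,\|y\|+c\|y\|^2$, so $d=\inf_E f$ is finite.

Take $x=\frac12(y+z)$ and add the inequalities (3) for $y$ and for $z$. The linear terms cancel and $f(x)\ge d$, so

$$\tfrac c2\,\|y-z\|^2\ \le\ f(y)+f(z)-2d .$$

Thus any minimizing sequence $\{x_n\}$ is a Cauchy sequence. Let $x_0$ be its limit.

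Take $x=x_0$, $y=x_n$ in (3) and let $n\to\infty$. Since $F(x_0)\in E^*$, we get $d\ge f(x_0)$, so the minimum is attained at $x_0$.

Finally, if $x$ is critical, then (3) gives $f(y)>f(x)$ for all $y\ne x$, which forces $x=x_0$. In particular, the limit $x_0$ is the same for all minimizing sequences. ∎

**Remark 2.** Theorem 1 contains both assertions of Theorem 1 of [1]. Indeed, if $\frac1R\int_0^R\gamma(t)\,dt\to\infty$, then $\gamma(r)>0$ for some $r>0$. The statement on minimizing sequences contains Theorem 5 of [1]. Moreover, (3) with $x=x_0$ gives the error estimate

$$c\,\|y-x_0\|^2\le f(y)-f(x_0)\qquad(y\in E).$$

**Remark 3.** Reflexivity is omitted because the proof has no use for it, and no gain in the class of spaces is claimed. If, as is usual, the second differential at $\theta$ is a bounded bilinear form, then $2c\|h\|^2\le D^2f(\theta,h,h)\le M\|h\|^2$ for some $M$. The symmetric part of this form is then a scalar product defining an equivalent norm, so $E$ is automatically isomorphic to a Hilbert space.

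**Theorem 2.** *Let $E$, $f$, $\gamma$ and $r$ be as in Theorem 1. For every $g\in E^*$ the functional $f-g$ has exactly one minimum point $x_g$, and*

$$\|x_g-x_k\|\ \le\ \frac{r}{\gamma(r)}\,\|g-k\|\qquad(g,k\in E^*).$$

**Proof.** The functionals $f-g$ and $f$ have the same second differential. By Theorem 1, $x_g$ exists and is unique. It is a critical point of $f-g$, so $F(x_g)=g$. Adding the inequalities (3) for the pairs $(x_g,x_k)$ and $(x_k,x_g)$, we obtain

$$2c\,\|x_g-x_k\|^2\le (g-k)(x_g-x_k)\le\|g-k\|\,\|x_g-x_k\|,$$

where $2c=\gamma(r)/r$. ∎

**Remark 4.** Theorem 2 contains Lemma 3 and Theorem 6 of [1]: the points $x_g$ stay bounded when $g$ does, and $g_n\to g$ in $E^*$ implies $x_{g_n}\to x_g$. The estimate becomes an equality for $f(x)=\frac12\|x\|^2$ on a Hilbert space, with $\gamma(t)=t$.

**Remark (earlier work).** The proof in [1] follows the direct method of Vajnberg [3]. It needs the weak lower semicontinuity of $f$, an estimate of $f$ on large spheres obtained by two integrations, the weak compactness of balls, and the theorem that a weakly lower semicontinuous functional attains its minimum on a weakly compact set. The familiar shorter version of this method (cf. Céa [4], Chapter 2) uses Taylor's formula instead of integration, as we do, but it still rests on weak compactness and weak lower semicontinuity. The proof above uses only formula (2) and the completeness of $E$, and it obtains strong convergence in the course of proving existence.

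The midpoint argument is not new. It is the usual proof of the projection theorem in Hilbert space, going back to B. Levi and F. Riesz. For non-linear problems it is standard when strong or uniform convexity is assumed (cf. Mihlin [5] and Polyak [6]), and (3) is the well-known first-order form of strong convexity. A midpoint inequality also occurs in the proof of Theorem 5 of [1], where it is derived by a double integration and applied only after the minimum is known to exist.

That inequality has the modulus $\frac18\gamma(t)t$. The stated assumptions allow this modulus to vanish on whole intervals, so it does not by itself make a minimizing sequence Cauchy. The step added here is the normalization $\|h\|=r$. It shows that the assumptions of [1] already force strong convexity, so that the midpoint argument can replace the direct method altogether.
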